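# On the Error Floor of SGD with Top-$k$ Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

SGD with top-$k$ sparsification and no error feedback is biased, and general bounds for biased SGD assign it an error floor that does not vanish with the stepsize. Yet Ajalloeian and Stich observed that, under Gaussian noise, it settles at the same level as uncompressed SGD and gets there sooner than random-$k$. We ask when these observations are theorems.

For independent Gaussian noise coordinates, the floor equals that of SGD for every $k$, to first order in the stepsize. On separable quadratics the stationary distributions coincide exactly. Equality of the floors characterizes the Gaussian law. For correlated Gaussian noise, top-1 has a *strictly lower* floor than SGD, whatever the covariance. No such inequality holds for $1<k<d$.

The advantage in speed is fragile. If the noise covariance has condition number $\chi$, the worst-case slowdown is $(d/k)^{\chi}$. It is $(d/k)^{2\chi-1}$ if the covariance may depend arbitrarily on the iterate. Both bounds are tight up to logarithms for constant stepsizes, whereas random-$k$ loses only $d/k$.

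## 1 Introduction

Top-$k$ sparsification keeps the $k$ entries of a stochastic gradient that are largest in magnitude. Because the selection depends on the noise, the update is biased. The usual remedy is error feedback, which stores the discarded entries and applies them later (Alistarh et al., 2018; Stich et al., 2018).

Ajalloeian and Stich (2020) study biased SGD without such a correction. They assume $\|b(x)\|^2\le m\|\nabla f(x)\|^2+\zeta^2$ for the bias $b$, and obtain an error floor proportional to $\zeta^2+\gamma L\sigma^2$, for stepsize $\gamma$ and noise level $\sigma^2$. They place top-$k$ of a noisy gradient in the case $\zeta^2>0$. Their experiments with Gaussian noise (Section 6.2 there) nevertheless show two things:

1. Top-$k$ levels off at the same error as uncompressed SGD.
2. Top-$k$ converges faster than random-$k$.

They attribute the first observation to the noise term dominating their bound. That does not explain why the levels should *agree*, since top-$k$ changes both the drift and the variance of the updates. We therefore ask: **does top-$k$ compression change the error floor of SGD, and what does it cost to reach that floor?**

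**Algorithm and Setting.** We minimize a smooth function $f\colon\mathbb R^d\to\mathbb R$ by

$$x_{t+1}=x_t-\gamma g_t,\qquad g_t=\operatorname{top}_k\big(\nabla f(x_t)+n_t\big), \tag{1}$$

with constant stepsize $\gamma$ and centered noise $n_t$. The case $k=d$ is SGD. We write $F_t=\mathbb E f(x_t)-f^\star$ and define the error floor as $\Xi_k(\gamma)=\limsup_{t\to\infty}F_t$.

**Contributions.**

- For independent Gaussian noise coordinates we show $\Xi_k(\gamma)/\Xi_d(\gamma)\to1$ as $\gamma\to0$ (Theorem 4). The agreement is exact on separable quadratics (Theorem 6), and it singles out the Gaussian law (Theorem 7).
- For every non-diagonal Gaussian covariance, keeping one coordinate gives a strictly lower floor than keeping all of them (Theorem 4). The proof rests on an inequality for the Gaussian measure of a shifted cube (Lemma 5). We give counterexamples for all $1<k<d$.
- We determine the worst-case exponent of $d/k$ in the iteration complexity (Theorems 8 and 9). Any fixed anisotropy of the noise can make top-$k$ polynomially slower than random-$k$.

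## 2 Related work

General analyses of biased SGD (Ajalloeian and Stich, 2020; Demidovich et al., 2023) give upper bounds that retain an additive bias term. Beznosikov et al. (2020) analyze top-$k$ with exact gradients and show that it can diverge with several workers. Upper bounds of this kind cannot compare the actual floors of two methods.

Symmetric noise is known to remove the bias of odd nonlinearities at a stationary point. The idea goes back at least to Polyak and Tsypkin (1979), and Chen et al. (2020) use it for clipping. The closest framework to ours is that of Jakovetić et al. (2022). They prove convergence for componentwise and radial nonlinearities, and compute asymptotic covariances for the former. Top-$k$ belongs to neither class. Compagnoni et al. (2025) study unbiased and sign compression through diffusion models.

Our Lemma 1 adapts the symmetry idea, and Lemma 3 is the classical small-stepsize linearization (Pflug, 1986). Both serve as tools. To our knowledge, the comparisons of floors and the sharp exponents are new.

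Lemma 5 can be read as a boundary correction to the covariance inequality of Brascamp and Lieb (1976) for a Gaussian restricted to a cube. Livshyts (2021) and Herscovici et al. (2023) give other refinements of that inequality. Our proof uses the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave.

The example in Theorem 9 turns state-dependent coordinate selection into a drift. A similar mechanism defeats adaptive Gibbs samplers (Łatuszyński et al., 2013).

## 3 Formal setting and assumptions

We write $\delta=k/d$ and $\ell=\log(ed/k)$. Constants $c_\chi,C_\chi>0$ depend only on $\chi$ and may change from line to line.

### 3.1 Regularity Assumptions

**Assumption 1** ($L$-smoothness). The function $f$ is differentiable, $f^\star=\inf f$ is finite, and $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

**Assumption 2** ($\mu$-PL). For all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$, where $\mu>0$. We set $\kappa=L/\mu$.

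Exact constants require one more condition.

**Assumption 3** (Unique minimizer). The function $f$ has a unique minimizer $x^\star$ and is $C^2$ near it.

Under these assumptions $f(x)-f^\star\ge\frac\mu2\|x-x^\star\|^2$ (Karimi et al., 2016). In particular $H:=\nabla^2f(x^\star)\succeq\mu I$.

### 3.2 Sparsified Gradient Estimators

**Assumption 4** ($(s^2,\chi)$-Gaussian noise). Given the past, $n_t\sim\mathcal N(0,\Sigma(x_t))$, where $\Sigma(\cdot)$ is measurable and

$$0\prec s^2I\preceq\Sigma(x)\preceq\chi s^2I\qquad\text{for all }x.$$

We set $\sigma^2=ds^2$.

Let $S(y)$ be the set of indices kept by $\operatorname{top}_k(y)$. Ties have probability zero throughout. The function

$$\phi(y)=\tfrac12\|\operatorname{top}_k(y)\|^2=\max_{|S|=k}\tfrac12\|y_S\|^2$$

is convex and even, and $\operatorname{top}_k(y)$ is a subgradient at $y$.

**Definition 1.** For a noise vector $n$, let

$$u=\operatorname{top}_k(n),\qquad p_i=\Pr(i\in S(n)),\qquad \Phi(v)=\mathbb E\,\phi(v+n),$$

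$$A=\nabla^2\Phi(0),\qquad V=\mathbb E\,uu^\top,\qquad \Theta_k=\operatorname{tr}(A^{-1}V).$$

When the noise law depends on $x$, set $\alpha=\inf_{x,i}p_i$ and $\nu=\sup_x\mathbb E\|u\|^2$.

The mean update at gradient $v$ is $\nabla\Phi(v)$. Thus $A$ describes the response to a small gradient, and $V$ is the noise that survives compression. For Gaussian noise, integration by parts gives

$$A\Sigma=\mathbb E\,un^\top. \tag{2}$$

## 4 Error Floor and Convergence Rate

All proofs are in the appendix.

### 4.1 Modified Descent Lemma

Symmetric noise leaves no additive bias term in the descent inequality.

**Lemma 1.** *Let $n$ have an even density and finite variance, and let $g=\operatorname{top}_k(v+n)$. Then*

$$\langle v,\mathbb Eg\rangle\ \ge\ \Phi(v)-\Phi(0)\ \ge\ \tfrac12\sum_ip_iv_i^2. \tag{3}$$

*With such noise, Assumption 1 and $\gamma\le\frac1{2L}$ imply*

$$\mathbb E[f(x_{t+1})\mid x_t]\le f(x_t)-\frac{\gamma\alpha}4\|\nabla f(x_t)\|^2+\frac{\gamma^2L\nu}2. \tag{4}$$

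**Lemma 2.** *Under Assumption 4, $\alpha\ge\frac12(\delta/2)^\chi$ and $\nu\le4\chi\delta\ell\sigma^2$.*

Summing (4) gives, for every smooth $f$,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4F_0}{\alpha\gamma T}+\frac{2\gamma L\nu}{\alpha}.$$

Under the PL condition, unrolling (4) gives

$$F_T\le\Big(1-\frac{\gamma\alpha\mu}2\Big)^TF_0+\frac{\gamma\kappa\nu}\alpha. \tag{5}$$

So the floor vanishes with the stepsize.

### 4.2 Error Floor under the PL Condition

**Lemma 3.** *Let Assumptions 1–4 hold, with $\Sigma(\cdot)$ continuous at $x^\star$, and compute $\Theta_k$ from $\Sigma=\Sigma(x^\star)$. As $\gamma\to0$,*

$$F_t=\frac\gamma4\big(\Theta_k+o(1)\big),$$

*uniformly over $t\ge\frac9{\alpha\mu\gamma}\log\frac1\gamma$ and over bounded $F_0$. In particular $\Xi_k(\gamma)=\frac\gamma4(\Theta_k+o(1))$.*

For SGD we have $\Theta_d=\operatorname{tr}\Sigma$. The ratio of the two floors therefore tends to $\Theta_k/\operatorname{tr}\Sigma$, which does not depend on $f$. Our main result describes this ratio.

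**Theorem 4.** *Let $n\sim\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ has condition number at most $\chi$.*

1. *If $\Sigma$ is diagonal, then $\Theta_k=\operatorname{tr}\Sigma$ for every $k$.*
2. *For every $\Sigma$ we have $\Theta_1\le\operatorname{tr}\Sigma$, with equality only if $\Sigma$ is diagonal.*
3. *If $D\Sigma^{-1}D$ has nonpositive off-diagonal entries for some diagonal sign matrix $D$, then $\Theta_k\le\operatorname{tr}\Sigma$ for every $k$.*
4. *For every $1<k<d$ there is a $\Sigma$ with $\Theta_k>\operatorname{tr}\Sigma$.*
5. *In all cases $\Theta_k\le8\chi\ell\operatorname{tr}\Sigma$.*

Part 1 is a cancellation: in each coordinate, top-$k$ shrinks the drift and the variance by the same factor. Under correlation the matrix $A$ couples the coordinates, and we have to control its inverse. For part 2 this is done by the next lemma. It bounds the mass that a shifted cube loses by the mass on two opposite faces.

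**Lemma 5.** *Let $n\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Fix $t>0$ and an index $i$. Let $q_t(r)$ be the density of $n_i$ at $r$, multiplied by $\Pr(|n_j|\le t\ \forall j\ne i\mid n_i=r)$. For every $h\in\mathbb R^d$,*

$$-\frac{d^2}{d\varepsilon^2}\Big|_{\varepsilon=0}\Pr\big(n+\varepsilon h\in[-t,t]^d\big)\ \ge\ 2t\,q_t(t)\,\frac{h_i^2}{\Sigma_{ii}}.$$

*If equality holds and $h_i\ne0$, then $n_i$ is independent of the other coordinates.*

### 4.3 Exact Invariance and the Role of the Gaussian

On separable quadratics, the agreement extends to the whole distribution and to every stepsize at which SGD is stable.

**Theorem 6.** *Let $f(x)=\frac12\sum_ih_ix_i^2$ with $h_i>0$, let $\Sigma=\operatorname{diag}(s_i^2)\succ0$ be constant, and let $0<\gamma<2/\max_ih_i$. For every $k$, the unique stationary law of (1) is*

$$\pi=\bigotimes_{i=1}^d\mathcal N\Big(0,\frac{\gamma s_i^2}{h_i(2-\gamma h_i)}\Big).$$

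Symmetry of the noise is not enough for the floors to agree.

**Theorem 7.** *Let the noise coordinates be independent with a common density $q$ that does not depend on $x$. Assume that $q$ is even, positive and $C^1$, with finite fourth moment and finite Fisher information. Then the conclusion of Lemma 3 holds under Assumptions 1–3. Moreover, $\Theta_1=\Theta_d$ in every dimension $d$ if and only if $q$ is Gaussian.*

### 4.4 Slowdown under Anisotropic Noise

Let $T_k(\epsilon)$ be the least $T$ for which some constant stepsize $\gamma>0$ ensures $F_t\le\epsilon$ for all $t\ge T$ and all starting points with $F_0\le1$. We measure it in units of

$$N(\epsilon)=\frac{\sigma^2}{\mu\epsilon}\log\frac1\epsilon.$$

Under Assumptions 1, 2 and 4, random-$k$ needs at most $C_\chi\kappa\frac dkN(\epsilon)$ iterations (Ajalloeian and Stich, 2020, Theorem 6 and Table 1). In this subsection, all bounds hold for sufficiently small $\epsilon$ or $\gamma$, depending on the instance.

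**Theorem 8.** *Under the assumptions of Lemma 3,*

$$T_k(\epsilon)\le C_\chi\,\ell\,(d/k)^\chi N(\epsilon).$$

*Conversely, let $\chi>1$ and $d/k\ge C_\chi$. For $f(x)=\frac12\|x\|^2$ there is a constant diagonal covariance satisfying Assumption 4 for which*

$$T_k(\epsilon)\ge c_\chi\,\ell^{-\chi}(d/k)^\chi N(\epsilon).$$

Near the optimum, the noisiest coordinates set the selection threshold. A coordinate with $\chi$ times less variance crosses it with probability about $\delta^\chi$. This leaves the floor unchanged but delays reaching it.

Without the local regularity required in Lemma 3, the floor can grow as well.

**Theorem 9.** *Under Assumptions 1, 2 and 4,*

$$\Xi_k(\gamma)\le C_\chi\kappa\,\ell\,(d/k)^{\chi-1}\gamma\sigma^2,\qquad T_k(\epsilon)\le C_\chi\kappa\,\ell\,(d/k)^{2\chi-1}N(\epsilon).$$

*Conversely, let $\chi>1$ and $d/k\ge C_\chi$. There are a convex quadratic with $\mu=1$ and $L=2$, and a diagonal covariance $\Sigma(x)$ of constant trace satisfying Assumption 4, for which*

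$$\Xi_k(\gamma)\ge c_\chi\ell^{-\chi}(d/k)^{\chi-1}\gamma\sigma^2,\qquad T_k(\epsilon)\ge c_\chi\ell^{-2\chi}(d/k)^{2\chi-1}N(\epsilon).$$

In this example the covariance is discontinuous and the minimizer is not unique.

## 5 Discussion of Examples

Table 1 collects the results for Gaussian noise.

| Covariance | Floor, in units of $\frac\gamma4\operatorname{tr}\Sigma$ | Worst-case $T_k/N$ |
|---|---|---|
| constant, diagonal | $1$ | $(d/k)^\chi$ |
| constant, $k=1$ | at most $1$; less than $1$ unless diagonal | $d^{\chi}$ |
| constant, $1<k<d$ | can exceed $1$; at most $8\chi\ell$ | $(d/k)^\chi$ |
| arbitrary $\Sigma(x)$, $\kappa\le2$ | $(d/k)^{\chi-1}$ in the worst case | $(d/k)^{2\chi-1}$ |

*Table 1. Behavior for small stepsizes and fixed $\chi>1$. Powers of $d/k$ are tight up to powers of $\ell$.*

### 5.1 Isotropic Noise

This is the setting of the experiments of Ajalloeian and Stich. Theorem 4 gives equal floors, which is their first observation. By (2), $A=\rho I$ with $\rho=\mathbb E\|u\|^2/\mathbb E\|n\|^2$, and $\rho>\delta$ for $k<d$. The linearized mean dynamics are $I-\gamma\rho H$ for top-$k$ and $I-\gamma\delta H$ for random-$k$. This accounts for their second observation. Theorem 8 shows that it does not extend to any fixed $\chi>1$.

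### 5.2 Blockwise Sparsification

Split the coordinates into $k$ blocks and keep the largest entry of each block. The proofs of Lemmas 1 and 3 apply unchanged. Now $\Phi$ is a sum over blocks, so $A$ is block diagonal. Applying part 2 of Theorem 4 to each block gives $\operatorname{tr}(A^{-1}V)\le\operatorname{tr}\Sigma$. Unlike top-$k$, this $k$-sparse compressor never raises the first-order floor under Gaussian noise.

### 5.3 Standardized Selection

If $\Sigma(x)=D^2$ is diagonal and known, one can rank the entries by standardized magnitude, in the spirit of Tsuzuku et al. (2018). Set $\tilde v=D^{-1}v$, $\tilde g=\operatorname{top}_k(\tilde v+D^{-1}n)$ and $g=D\tilde g$.

For standard Gaussian noise, $\Phi$ is convex and even in each coordinate, so $\tilde v_i\,\mathbb E\tilde g_i\ge0$. Lemmas 1 and 2 then give

$$\langle v,\mathbb Eg\rangle\ge s^2\langle\tilde v,\mathbb E\tilde g\rangle\ge\frac\delta{2\chi}\|v\|^2,\qquad \mathbb E\|g\|^2\le4\chi\delta\ell\sigma^2+2\chi\langle v,\mathbb Eg\rangle.$$

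Hence (5) holds for $\gamma\le\frac1{2\chi L}$, with $\alpha=\delta/\chi$ and $\nu=4\chi\delta\ell\sigma^2$. The exponent of $d/k$ returns to one.

## 6 Conclusion

The equal error floors of top-$k$ and SGD come from an identity specific to independent Gaussian noise. For top-1 the identity becomes a strict inequality under correlation, in favor of compression. The cost of compression is time, and the condition number of the noise enters that cost as an exponent.

Our results concern one worker and constant stepsizes, and apart from Theorem 6 the sharp statements are asymptotic. We do not know whether $\Theta_k/\operatorname{tr}\Sigma$ is bounded by an absolute constant for $1<k<d$.

## A Deferred Proofs for Section 4

Constants hidden in $O(\cdot)$ and $o(\cdot)$ may depend on the instance, including $d$ and $k$. They do not depend on $t$, $\gamma$ or $\epsilon$.

### A.1 Proof of Lemma 1

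The subgradient inequality gives $\langle g,v\rangle\ge\phi(v+n)-\phi(n)$. Using the set $S(n)$ in the maximum that defines $\phi(v+n)$ gives

$$\phi(v+n)\ge\phi(n)+\langle u,v\rangle+\tfrac12\|v_{S(n)}\|^2.$$

By symmetry $\mathbb Eu=0$, so taking expectations proves (3).

Put $v=\nabla f(x_t)$ and $G=\langle v,\mathbb Eg\rangle$. By (3), $G\ge\frac\alpha2\|v\|^2$ and $\mathbb E\|g\|^2=2\Phi(v)\le\nu+2G$. Smoothness bounds the expected change of $f$ by $-\gamma(1-\gamma L)G+\gamma^2L\nu/2$, which gives (4). ∎

### A.2 Proof of Lemma 2

Let $z\sim\mathcal N(0,1)$ and choose $\lambda$ with $\Pr(|z|>\lambda)=\delta/2$. Polar coordinates give $\Pr(|z|>t)=\mathbb E\exp(-t^2/(2\cos^2\theta))$ for a uniform angle $\theta$. Jensen's inequality then yields $\Pr(|z|>\sqrt\chi\lambda)\ge(\delta/2)^\chi$.

Fix $i$. The expected number of indices $j\ne i$ with $|n_j|>s\sqrt\chi\lambda$ is at most $k/2$. With probability at least $1/2$ there are fewer than $k$ of them. Given the other coordinates, $n_i$ is Gaussian with variance $1/(\Sigma^{-1})_{ii}\ge s^2$. Whatever its conditional mean, $|n_i|>s\sqrt\chi\lambda$ has conditional probability at least $(\delta/2)^\chi$. When both events occur, $i\in S(n)$. This bounds $\alpha$.

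For $\nu$, Jensen's inequality and $\mathbb Ee^{z^2/4}=\sqrt2$ give

$$\exp\Big(\frac{\mathbb E\|u\|^2}{4\chi s^2k}\Big)\le\frac1k\,\mathbb E\sum_{i\in S(n)}e^{n_i^2/(4\chi s^2)}\le\frac{\sqrt2\,d}k\le e^\ell.\qquad∎$$

### A.3 Proof of Lemma 3

**A moment bound.** Let $\Delta_t=f(x_t)-f^\star$. Then $0\le\Delta_{t+1}\le\Delta_t+D_t$, where $D_t=-\gamma\langle\nabla f(x_t),g_t\rangle+\frac{\gamma^2L}2\|g_t\|^2$. The proof of (4) gives

$$\mathbb E[D_t\mid x_t]\le-\tfrac12\gamma\alpha\mu\Delta_t+O(\gamma^2).$$

Since $\|\nabla f(x_t)\|^2\le2L\Delta_t$ and the noise has bounded fourth moments, $\mathbb E[D_t^2\mid x_t]=O(\gamma^2\Delta_t^2+\gamma^2\Delta_t+\gamma^4)$. Square the recursion and apply Young's inequality to the term $\gamma^2\Delta_t$. For small $\gamma$ we get $\mathbb E\Delta_{t+1}^2\le(1-\gamma\alpha\mu/2)\,\mathbb E\Delta_t^2+O(\gamma^3)$. Therefore

$$\mathbb E\Delta_t^2=O(\gamma^2)\qquad\text{for }t\ge t_0:=\Big\lceil\frac4{\alpha\mu\gamma}\log\frac1\gamma\Big\rceil. \tag{6}$$

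This step uses neither Assumption 3 nor continuity of $\Sigma$.

**Linearization.** Take $x^\star=0$. Quadratic growth and (6) give $\mathbb E\|x_t\|^4=O(\gamma^2)$ for $t\ge t_0$. By dominated convergence,

$$\nabla^2\Phi(v)=\mathbb E[\operatorname{top}_k(v+n)\,n^\top]\,\Sigma^{-1}$$

is jointly continuous in $(v,\Sigma)$, and so is $\mathbb E\,gg^\top$. Also $\nabla\Phi(0)=0$ for every $\Sigma$. As $x\to0$ we thus have

$$\mathbb E[g\mid x]\,x^\top=AHxx^\top+o(\|x\|^2),\qquad \mathbb E[gg^\top\mid x]=V+o(1),$$

and $f(x)-f^\star=\frac12x^\top Hx+o(\|x\|^2)$.

All three remainders are $O(1+\|x\|^2)$ globally. A remainder of order $o(\|x\|^j)$, with $j\in\{0,2\}$, is therefore at most $\eta\|x\|^j+C_\eta\|x\|^4$ for every $\eta>0$. Its expectation at $x_t$ is $o(\gamma^{j/2})$, uniformly in $t\ge t_0$. So $X_t=\mathbb E\,x_tx_t^\top$ satisfies

$$X_{t+1}=(I-\gamma AH)X_t(I-\gamma AH)^\top+\gamma^2V+o(\gamma^2).$$

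By (3),

$$A\succeq\operatorname{diag}(p_i)\succeq\alpha I. \tag{7}$$

Hence $AH$ is similar to $H^{1/2}AH^{1/2}\succeq\alpha\mu I$, and $\|(I-\gamma AH)^j\|=O((1-\gamma\alpha\mu)^j)$ for small $\gamma$.

Let $Z$ solve $AHZ+ZHA=V$. The matrix $X_t-\gamma Z$ obeys the recursion for $X_t$ without the term $\gamma^2V$, and it is $O(\gamma)$ at time $t_0$. It is therefore $o(\gamma)$ for all $t\ge2t_0$. Multiplying the equation for $Z$ by $A^{-1}$ and taking traces gives $2\operatorname{tr}(HZ)=\Theta_k$. Thus

$$F_t=\tfrac12\operatorname{tr}(HX_t)+o(\gamma)=\tfrac\gamma4\Theta_k+o(\gamma).\qquad∎$$

### A.4 Proof of Lemma 5

Take $i=1$. Dividing $n$, $h$ and $t$ by $\sqrt{\Sigma_{11}}$, we may assume $\Sigma_{11}=1$. Write $n=(n_1,\beta n_1+\xi)$, where $\beta\in\mathbb R^{d-1}$ and $\xi$ is independent of $n_1$. Write also $h=(h_1,\beta h_1+h')$. The function

$$U(w)=-\log\Pr\big(\xi+w\in[-t,t]^{d-1}\big)$$

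is even and real analytic. It is convex by Prékopa's theorem. Integrating over $r=n_1+\varepsilon h_1$ gives

$$P(\varepsilon):=\Pr\big(n+\varepsilon h\in[-t,t]^d\big)=\int_{-t}^te^{-W(r,\varepsilon)}\,dr,$$

where

$$W(r,\varepsilon)=\tfrac12(r-\varepsilon h_1)^2+U(\beta r+\varepsilon h')+\tfrac12\log2\pi.$$

The function $W$ is jointly convex and even. From now on, evaluate its derivatives at $\varepsilon=0$, where $e^{-W}=q_t$. Then

$$-P''(0)=\int_{-t}^t\big(W_{\varepsilon\varepsilon}-W_\varepsilon^2\big)\,q_t\,dr.$$

Put $\Gamma(r)=\int_0^rW_{\varepsilon\varepsilon}$, which is odd in $r$. Evenness gives $W_r(0)=W_\varepsilon(0)=0$, and convexity gives $W_{r\varepsilon}^2\le W_{rr}W_{\varepsilon\varepsilon}$. By the Cauchy–Schwarz inequality, for $r$ of either sign,

$$W_\varepsilon(r)^2=\Big(\int_0^rW_{r\varepsilon}\Big)^2\le W_r(r)\,\Gamma(r). \tag{8}$$

Since $q_t'=-W_rq_t$, we obtain

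$$-P''(0)\ge\int_{-t}^t(\Gamma'-W_r\Gamma)\,q_t\,dr=\int_{-t}^t(\Gamma q_t)'\,dr=2\Gamma(t)\,q_t(t).$$

Finally, $W_{\varepsilon\varepsilon}=h_1^2+h'^\top\nabla^2U(\beta r)h'\ge h_1^2$, so $\Gamma(t)\ge th_1^2$. This proves the inequality.

Suppose equality holds and $h_1\ne0$. Then $\nabla^2U(\beta r)h'=0$ for $|r|\le t$, so $W_\varepsilon=-h_1r$ and $\Gamma=h_1^2r$ there. Equality in (8) forces $W_r=r$. Hence $U(\beta r)$ is constant on $[-t,t]$, and by analyticity on all of $\mathbb R$. Since $U(w)\to\infty$ as $\|w\|\to\infty$, we must have $\beta=0$. ∎

### A.5 Proof of Theorem 4

**Part 1.** Flipping the sign of one coordinate preserves the law of $n$ and the set $S(n)$. So $\mathbb E\,un^\top$ and $V$ are diagonal. Their diagonals agree because $u_in_i=u_i^2$. By (2),

$$A\Sigma=V, \tag{9}$$

and the claim follows.

**Part 2.** For $k=1$ we have $\phi(y)=\int_0^\infty t\,\mathbf 1\{\|y\|_\infty>t\}\,dt$. Fix $h$ and let $R(n)=\langle h,\Sigma^{-1}n\rangle^2-h^\top\Sigma^{-1}h$. Differentiating the Gaussian density shows that $h^\top Ah=\mathbb E[\phi(n)R(n)]$. In the same way, the left side of Lemma 5 equals $\mathbb E[\mathbf 1\{\|n\|_\infty>t\}R(n)]$. Fubini's theorem and Lemma 5 give

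$$h^\top Ah\ \ge\ \frac{h_i^2}{\Sigma_{ii}}\int_0^\infty2t^2q_t(t)\,dt=\frac{h_i^2}{\Sigma_{ii}}\,\mathbb E\big[n_i^2\,\mathbf 1\{i\in S(n)\}\big]=\frac{h_i^2V_{ii}}{\Sigma_{ii}}.$$

Choose $h=A^{-1}e_i$, so that $h^\top Ah=h_i=(A^{-1})_{ii}>0$. We get $(A^{-1})_{ii}V_{ii}\le\Sigma_{ii}$. The matrix $V$ is diagonal, because $u$ has only one nonzero entry. Summing over $i$ gives $\Theta_1\le\operatorname{tr}\Sigma$.

If equality holds, then for every $i$ Lemma 5 is an equality at $h=A^{-1}e_i$ for almost every $t$. So each coordinate is independent of the others.

**Part 3.** Top-$k$ commutes with sign changes, so assume $D=I$. Given the magnitudes $|n|=(|n_1|,\dots,|n_d|)$, the signs $\varsigma_i$ of the coordinates have law proportional to

$$\exp\Big(\sum_{i<j}J_{ij}\varsigma_i\varsigma_j\Big),\qquad J_{ij}=-(\Sigma^{-1})_{ij}|n_i||n_j|\ge0.$$

Expand the exponential and sum each monomial over all signs. This gives the first inequality of Griffiths (1967):

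$$\mathbb E\big[n_in_j\,\big|\,|n|\big]\ge0. \tag{10}$$

We next show $A_{ij}\le0$ for $i\ne j$. Let $\phi_\lambda(y)=\lambda^{-1}\log E_k(w)$, where $w_i=e^{\lambda y_i^2/2}$ and $E_k$ is the $k$th elementary symmetric polynomial. Let $E'_r$ denote these polynomials in the variables other than $w_i,w_j$. Then

$$\partial_{ij}\phi_\lambda(y)=y_iy_j\cdot\lambda w_iw_j\,\frac{E'_kE'_{k-2}-(E'_{k-1})^2}{E_k^2}.$$

The factor multiplying $y_iy_j$ is bounded and depends only on the magnitudes. It is nonpositive by Newton's inequalities. So (10) gives $\mathbb E\,\partial_{ij}\phi_\lambda(n)\le0$.

As $\lambda\to\infty$, $\nabla\phi_\lambda(n)\to u$ almost surely, and $\|\nabla\phi_\lambda(n)\|\le\|n\|$. Therefore $\mathbb E\nabla^2\phi_\lambda(n)=\mathbb E[\nabla\phi_\lambda(n)n^\top]\Sigma^{-1}\to A$, and $A_{ij}\le0$.

For large $c$, the matrix $I-A/c$ is thus entrywise nonnegative with norm below one. Its Neumann series shows that $A^{-1}$ is entrywise nonnegative. By (2) and (10),

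$$\operatorname{tr}\Sigma-\Theta_k=\sum_{i,j}(A^{-1})_{ij}\,\mathbb E\big[n_in_j\mathbf 1\{i\in S(n),\,j\notin S(n)\}\big]\ge0.$$

**Part 4.** First take $d=3$ and $k=2$. Let $Q=\frac13\mathbf 1\mathbf 1^\top$ and $P=I-Q$. Set $n=w+\tau\mathbf 1$, with independent $w\sim\mathcal N(0,\frac32P)$ and $\tau\sim\mathcal N(0,\eta^2)$. Then $\sum_iw_i=0$, $\mathbb Ew_i^2=1$, and $\omega:=\mathbb E\min_iw_i^2$ lies in $(0,1)$. We let $\eta\to0$, so that $\operatorname{tr}\Sigma\to3$.

Permutation symmetry gives $A=aP+bQ$. Let $J$ be the discarded index of $n$, and $J_0$ that of $w$. Note that $\langle\mathbf 1,u\rangle=2\tau-w_J$. Taking traces of (2) against $P$ and $Q$ gives

$$3a=\mathbb E\langle u,w\rangle\to3-\omega,\qquad 3\eta^2b=2\eta^2-\mathbb E[\tau w_J].$$

We claim $|w_J-w_{J_0}|\le6|\tau|$. By the choice of the two indices, $0\le|w_J|-|w_{J_0}|\le2|\tau|$. This settles the case of equal signs. If the signs differ, the third coordinate of $w$ has magnitude $|w_J|-|w_{J_0}|\le2|\tau|$. Then $|w_{J_0}|\le2|\tau|$ and $|w_J|\le4|\tau|$, as required.

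Since $\mathbb E[\tau w_{J_0}]=0$, dominated convergence gives $|\mathbb E[\tau w_J]|\le6\,\mathbb E[\tau^2\mathbf 1\{J\ne J_0\}]=o(\eta^2)$. So $b\to2/3$. Also $\operatorname{tr}V\to3-\omega$ and $\operatorname{tr}(QV)\to\omega/3$. Hence

$$\Theta_2=\frac{\operatorname{tr}(PV)}a+\frac{\operatorname{tr}(QV)}b\ \longrightarrow\ 3-\frac\omega{3-\omega}+\frac\omega2>3.$$

Fix $\eta>0$ small enough that $\Theta_2>\operatorname{tr}\Sigma$.

For general $1<k<d$, append $d-3$ independent coordinates. By sign symmetry, $A$ and $V$ are block diagonal. As in part 1, each new coordinate contributes exactly its variance to $\Theta_k$. Let $k-2$ of the new variances tend to infinity and the remaining $d-k-1$ tend to zero. By (2) and dominated convergence, the leading $3\times3$ blocks of $A$ and $V$ tend to those above. So $\Theta_k-\operatorname{tr}\Sigma$ tends to a positive number.

**Part 5.** By (7), $\Theta_k\le\sum_iV_{ii}/p_i=\sum_i\mathbb E[n_i^2\mid i\in S(n)]$. Jensen's inequality gives

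$$\exp\Big(\frac{\mathbb E[n_i^2\mid i\in S(n)]}{4\Sigma_{ii}}\Big)\le\frac{\sqrt2}{p_i}.$$

Lemma 2 gives $\log(\sqrt2/p_i)\le2\chi\ell$, and the claim follows. ∎

### A.6 Proof of Theorem 6

Let $x\sim\pi$ and $y=\nabla f(x)+n$. The pairs $(x_i,y_i)$ are independent and Gaussian, with

$$\operatorname{Var}y_i=\frac{2s_i^2}{2-\gamma h_i},\qquad \operatorname{Cov}(x_i,y_i)=\frac\gamma2\operatorname{Var}y_i.$$

So $z=x-\frac\gamma2y$ is independent of $y$. The current and the next iterate are

$$x=z+\frac\gamma2\,y,\qquad x^+=z+\frac\gamma2\big(y-2\operatorname{top}_k(y)\big).$$

The vector $y-2\operatorname{top}_k(y)$ is $y$ with the signs on $S(y)$ reversed. The set $S(y)$ depends only on the magnitudes, and given the magnitudes the signs are independent and uniform. The reversal therefore preserves the law of $y$, and $x^+\sim\pi$.

For uniqueness, fix a point and a $k$-set $S$. On the event that $S$ is selected, the step has an almost everywhere positive density on $\mathbb R^S$. Choose $\lceil d/k\rceil$ sets that cover all coordinates. After that many steps, from any start, every set of positive Lebesgue measure has positive probability. The chain is thus irreducible and has at most one stationary law. ∎

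### A.7 Proof of Theorem 7

Let $\psi=-q'/q$, applied to vectors entrywise. Differentiating the density gives

$$\nabla\Phi(v+h)-\nabla\Phi(v)=\int_0^1\mathbb E\big[\operatorname{top}_k(v+\tau h+n)\,\psi(n)^\top\big]h\,d\tau.$$

The Cauchy–Schwarz inequality justifies the use of Fubini's theorem here. The expectation is continuous in $v+\tau h$ by dominated convergence. So $\Phi$ is $C^2$ and $A=\mathbb E[u\,\psi(n)^\top]$. By exchangeability $\alpha=\delta$, and the proof of Lemma 3 applies.

Let $s^2$ be the variance of $q$, and let $G$ be the distribution function of $|n_1|$. For $k=1$,

$$A=\mathbb E\big[n_1\psi(n_1)G(|n_1|)^{d-1}\big]I,\qquad V=\mathbb E\big[n_1^2\,G(|n_1|)^{d-1}\big]I.$$

Since $\Theta_d=ds^2$, the condition $\Theta_1=\Theta_d$ reads

$$\mathbb E\Big[\big(n_1^2-s^2n_1\psi(n_1)\big)\,G(|n_1|)^{d-1}\Big]=0.$$

The first factor is an integrable function of the uniform variable $G(|n_1|)$. If the condition holds for all $d\ge1$, this function is orthogonal to all polynomials and vanishes almost everywhere. Then $\psi(r)=r/s^2$, so $q$ is Gaussian. The converse is part 1 of Theorem 4. ∎

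### A.8 Proofs of Theorems 8 and 9

**Upper bounds.** For Theorem 8, take $\gamma=3\epsilon/\Theta_k$ in Lemma 3, and use Lemma 2 and part 5 of Theorem 4. For Theorem 9, the floor bound is (5) combined with Lemma 2. The choice $\gamma=\epsilon\alpha/(2\kappa\nu)$ in (5) gives $T_k(\epsilon)\le\big\lceil\frac{4\kappa\nu}{\alpha^2\mu\epsilon}\log\frac2\epsilon\big\rceil$, and Lemma 2 applies again.

We prove the lower bounds in four steps.

**Step 1: the noise.** Let $B=\lfloor(d-1)/3\rfloor$. We may assume $d/k\ge12$, so that $B\ge d/4\ge k$. In both examples the noise coordinates are independent given $x$. Exactly $B$ of them are *loud*, with variance $\chi s^2$. The rest are *quiet*, with variance $s^2$. Coordinate $d$ is always quiet.

By (9), $A$ is diagonal with entries $a_i=V_{ii}/\Sigma_{ii}$. Write $a_+$ for the value at a loud coordinate and $a_-$ for the value at a quiet one. We claim that, for $d/k\ge C_\chi$,

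$$a_-\le C_\chi(\delta\ell)^\chi,\qquad a_+\ge\frac\delta{2\chi}\ge3a_-. \tag{11}$$

Let $s\sqrt\chi\,r$ be the $k$th largest loud magnitude. Put $\omega=\Pr(|z|>r\mid r)$ for an independent $z\sim\mathcal N(0,1)$. Then $\omega$ is distributed as the $k$th smallest of $B$ independent uniform variables, so

$$\mathbb E\,\omega^j=\prod_{i=0}^{j-1}\frac{k+i}{B+1+i}\le j!\,(4\delta)^j.$$

A quiet coordinate $sz$ is selected only if $|z|>\sqrt\chi\,r$. The standard tail bounds $ce^{-r^2/2}/(1+r)\le\omega\le e^{-r^2/2}$ give

$$\mathbb E\big[z^2\mathbf 1\{|z|>\sqrt\chi\,r\}\mid r\big]\le C_\chi(1+r)e^{-\chi r^2/2}\le C_\chi(1+r)^{2\chi}\omega^\chi\le C_\chi\Big(\omega\log\frac e\omega\Big)^\chi.$$

By concavity, $\omega\log(e/\omega)\le\delta+\ell\omega$. The moment bound with $j=\lceil\chi\rceil$ now gives the first claim in (11).

Next, $ds^2(\chi a_++a_-)\ge\mathbb E\|u\|^2\ge ks^2$, so $\chi a_++a_-\ge\delta$. Since $\chi>1$, the first claim gives $a_-\le\delta/(6\chi)$ for large $d/k$. This proves the second claim.

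Only finitely many covariances occur. For each of them, the first two moments of $g$ are smooth functions of $v=\nabla f(x)$, and the mean grows at most linearly. So, for all $x$,

$$\mathbb E[g_i\mid x]=a_iv_i+O(\|v\|^2). \tag{12}$$

**Step 2: from floor to time.** Suppose that $f$ depends on $x_d$ only through a term $\frac12x_d^2$ and is minimized at $0$. Suppose also that $\Xi_k(\gamma)\ge K\gamma$ for all small $\gamma$. We show

$$T_k(\epsilon)\ge\frac K{5a_-\epsilon}\log\frac1\epsilon. \tag{13}$$

Let $\gamma$ attain $T=T_k(\epsilon)$. By compactness, $\operatorname{Var}(g_d\mid x)$ is bounded away from zero where $\|\nabla f(x)\|\le1$. For small $\epsilon$, the iterate $x_T$ lies in this set with probability at least $1/2$. Since $\epsilon\ge F_{T+1}\ge\frac12\gamma^2\,\mathbb E\operatorname{Var}(g_d\mid x_T)$, we have $\gamma=O(\sqrt\epsilon)$. The floor bound therefore applies and gives $\gamma\le\epsilon/K$.

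Now start at $x_0=\epsilon^{1/4}e_d$. By (5), $F_t=O(\sqrt\epsilon)$ for all $t$. By (12), the mean $m_t=\mathbb E\,x_{t,d}$ satisfies $m_{t+1}\ge(1-\gamma a_-)m_t-O(\gamma\sqrt\epsilon)$. So

$$\sqrt{2\epsilon}\ge m_T\ge(1-\gamma a_-)^T\epsilon^{1/4}-O(\sqrt\epsilon).$$

For small $\epsilon$ this forces $T\ge\log(1/\epsilon)/(5\gamma a_-)$, which gives (13).

**Step 3: Theorem 8.** Take $f(x)=\frac12\|x\|^2$ and a fixed set of loud coordinates. Lemma 3 and part 1 of Theorem 4 allow $K=\sigma^2/5$. The lower bound follows from (11) and (13).

**Step 4: Theorem 9.** Put $\bar a=a_++a_-$ and $\theta=\sqrt{a_-/\bar a}\le1/2$. Group the first $3B$ coordinates into triples. For a triple $(x_1,x_2,x_3)$, define

$$\xi=x_1-x_2,\qquad \eta=x_3-\theta(x_1+x_2),$$

and set

$$f(x)=\frac12\sum_{\text{triples}}(\xi^2+\eta^2)+\frac12\sum_{i>3B}x_i^2.$$

The vectors $(1,-1,0)$ and $(-\theta,-\theta,1)$ are orthogonal. So the nonzero eigenvalues of the Hessian lie in $[1,2]$, and Assumptions 1 and 2 hold with $L=2$ and $\mu=1$.

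In each triple, let the second coordinate be loud if $\xi\ge0$, and the first otherwise. All other coordinates are quiet. With this rule, fluctuations of $\xi$ in either direction push $x_1+x_2$ upward, and the quiet coordinate $x_3$ lags behind.

For a function $Y$ of the iterate, let $\overline Y$ be the limit of $\frac1T\sum_{t<T}\mathbb E\,Y(x_t)$. We take it along one subsequence on which all averages used below converge. By (6), $\overline{\|v\|^j}=O(\gamma^{j/2})$ for $j\le4$. If $\mathbb E\,Y(x_t)$ is bounded in $t$, then the average one-step change of $Y$ is zero. We apply this to two functions of a fixed triple.

*First take $Y=\eta$.* The gradient on the triple is $(\xi-\theta\eta,\,-\xi-\theta\eta,\,\eta)$. By (12) and the rule for the loud coordinate,

$$\mathbb E[g_1+g_2\mid x]=-(a_+-a_-)|\xi|-\theta\bar a\eta+O(\|v\|^2).$$

Using $a_-=\theta^2\bar a$, we get

$$\gamma^{-1}\mathbb E[\eta^+-\eta\mid x]=-2\theta^2\bar a\,\eta-\theta(a_+-a_-)|\xi|+O(\|v\|^2).$$

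By (11), $a_+-a_-\ge\bar a/2$. Averaging gives

$$\overline{|\xi|}\le4\theta\,\overline{|\eta|}+O(\gamma). \tag{14}$$

*Next take $Y=\sqrt{\xi^2+\lambda^2}$, with $\lambda=s\sqrt\gamma$.* As a function of $\xi$, it satisfies

$$|Y'|\le1,\qquad |Y'''|\le\lambda^{-2},\qquad \frac{\lambda-|\xi|}{\lambda^2}\le Y''\le\frac1\lambda.$$

The increment of $\xi$ is $-\gamma(g_1-g_2)$. By (12),

$$\big|\mathbb E[g_1-g_2\mid x]\big|\le\bar a\,(|\xi|+\theta|\eta|)+O(\|v\|^2).$$

At $v=0$, the second moment of $g_1-g_2$ is $(\chi a_++a_-)s^2$. It is nonnegative and smooth in $v$, so it is at least $\bar as^2-O(\|v\|)$ everywhere. Taylor's formula gives

$$\gamma^{-1}\mathbb E[Y^+-Y\mid x]\ge-\bar a\,(|\xi|+\theta|\eta|)+\frac{\bar a}2(\lambda-|\xi|)-O\big(\|v\|^2+\sqrt\gamma\,\|v\|+\gamma(1+\|v\|^3)\big).$$

Averaging gives

$$\tfrac32\,\overline{|\xi|}+\theta\,\overline{|\eta|}\ge\frac\lambda2-O(\gamma). \tag{15}$$

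Together, (14) and (15) yield $7\theta\,\overline{|\eta|}\ge\lambda/2-O(\gamma)$. So $\overline{|\eta|}\ge\lambda/(15\theta)$ for small $\gamma$. Applying Jensen's inequality and summing over the triples,

$$\Xi_k(\gamma)\ge\frac B2\cdot\frac{\gamma s^2}{225\,\theta^2}\ge\frac{a_+}{1800\,a_-}\,\gamma\sigma^2.$$

By (11), this is the claimed lower bound on the floor. Finally, (13) with $K=\sigma^2a_+/(1800\,a_-)$ gives

$$T_k(\epsilon)\ge\frac{a_+}{9000\,a_-^2}\,N(\epsilon)\ge c_\chi\,\ell^{-2\chi}(d/k)^{2\chi-1}N(\epsilon).\qquad∎$$
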